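# Functional Multi-Reference Alignment under Rigid Motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of multi-reference alignment (MRA) when each observation is uniformly rotated, possibly projected as in cryo-electron microscopy, and then shifted by an unknown amount. Our signals are generic functions whose Fourier transform is a known radial envelope times a polynomial of fixed, sufficiently large degree. Hermite expansions and compactly supported analogues are included. From $N$ observations in white noise of level $\sigma\ge1$, the minimax squared error near such a signal has order $1\wedge\sigma^{2k}/N$. For planar images, $k=3$. For volumes with arbitrary shifts, with or without projection, $k=4$. Translation-invariant moments up to order four determine the volume up to an orthogonal transformation, while those up to order three leave a continuum of candidates, so uniform cyclic shifts force $N\gtrsim\sigma^8$. If the shifts are independent of the rotations and keep a compactly supported volume inside the field of view, a Kotlarski identity removes them and $k=3$.

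## 1. Introduction

### 1.1. Aim

Al-Ghattas, Little, Sanz-Alonso, and Sweeney [2] showed that a compactly supported function can be recovered from the second moments of randomly translated, noisy copies. Their motivating application, cryo-electron microscopy (cryo-EM), also involves rotations and a projection, which they leave aside. Conversely, the moment theory of cryo-EM usually assumes perfectly centered images. We treat rotations and translations together, and ask how many additional samples the translations cost.

For generic signals in the spaces of Assumption 2.1, of large degree and under uniform rotations, the sample complexities are as follows.

| Observed object | Independent shifts inside the field of view | Arbitrary shifts |
|---|---|---|
| Planar image | $\sigma^6$ | $\sigma^6$ |
| Volume | $\sigma^6$ | $\sigma^8$ |
| Projection of a volume | $\sigma^6$ | $\sigma^8$ |

With no shifts, all three models require $\sigma^6$ samples. Unknown translations therefore leave the exponent unchanged in the plane, but can raise it in three dimensions.

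### 1.2. Translation and rigid-motion MRA models

The observations in [2] are noisy translates $f(\cdot-\zeta_\nu)$ of a function $f:\mathbb R^d\to\mathbb R$. We consider
$$
y_\nu=X_\nu(\cdot-\zeta_\nu)+\sigma\eta_\nu,\qquad X_\nu=\Pi(f\circ R_\nu),\qquad 1\le\nu\le N, \tag{1.1}
$$
where $R_\nu$ is a random rotation. When $\Pi$ is the identity, (1.1) models image averaging ($d=2$) and subtomogram averaging ($d=3$). When $d=3$ and $\Pi$ integrates out the last coordinate, it models cryo-EM.

Two kinds of shift are of interest. Shifts that keep the object in view, as in [2], describe centering errors after particles have been located. Uniform cyclic shifts describe data in which position carries no information. The informative moments are then the autocorrelations used in multi-target detection, which aims to reconstruct a molecule without locating the particles [7].

### 1.3. Algorithms and recovery guarantees for rigid motions

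At high noise, the sample complexity is governed by the lowest order of moments that identifies the signal [1, 5, 6]. For cyclic shifts of a generic vector, this order is three under the uniform law and two under aperiodic laws [1]. For centered cryo-EM with uniform rotations, second moments are insufficient [10], and constructive recovery from three moments is developed in [4]. In [14], an isotropic shift distribution is fitted numerically together with the volume.

The closest work is that of Balanov, Bendory, and Edidin [3]. Under a nonvanishing condition on antipodal correlations, they extract rotational moments of order $j$ from rigid-motion autocorrelations of order $j+2$. With $j=3$ this gives an upper bound of $\sigma^{10}$, against the lower bound $\sigma^6$ inherited from rotations.

Third-order autocorrelations have been inverted numerically for rotated images [8] and for cryo-EM [7]. The numerical sensitivity observed in [7] led its authors to suggest that fourth order might be needed. Functional guarantees without rotations appear in [12], which also reviews this literature. To our knowledge, the exact order was not known for generic images or volumes under rigid motions.

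### 1.4. Outline and main contributions

- Section 2 sets up the model and treats identifiability. In our signal spaces of large degree, translation-invariant moments up to order $d+1$, evaluated in a single plane, determine a generic signal up to an orthogonal transformation (Theorem 2.2). Order three fails for volumes (Theorem 2.3). A Kotlarski identity removes independent bounded shifts from a general centered random image (Theorem 2.5).
- Section 3 proves matching upper and lower bounds on the risk (Theorem 3.1).
- Section 4 gives a fourth-order uniqueness result with no degree bound, for unprojected nonnegative volumes satisfying a condition on the support.
- Appendix A proves Theorem 2.2, our main technical result.

## 2. Rigid-motion MRA: setting and algorithm

### 2.1. Problem setting

Write $f^{\rm ft}(\omega)=\int f(t)e^{-i\omega\cdot t}dt$. Let $V_n$ be the real vector space of complex polynomials $P$ on $\mathbb R^d$ such that
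$$
\deg P\le n,\qquad P(-\omega)=\overline{P(\omega)},\qquad \nabla P(0)=0 .
$$

**Assumption 2.1 (Signal model).** We have $f^{\rm ft}=P\varphi^{\rm ft}$ with $P\in V_n$ unknown. The envelope $\varphi$ is a known real radial Schwartz function with $\int\varphi=1$, and $\varphi^{\rm ft}$ has no zero on $\pi\mathbb Z^d$.

The last two conditions on $P$ say that $f$ is real and $\int tf(t)\,dt=0$. For Gaussian $\varphi$, the signals are the centered Hermite expansions of degree at most $n$. Any smooth, compactly supported radial $\varphi$ of mass one also qualifies, after an arbitrarily small rescaling. The signals are then compactly supported.

We identify $f$ with $P$. A property is *generic* if it holds outside a proper algebraic subset of $V_n$. Put $G=O(d)$ and
$$
\operatorname{dist}(f,f')=\min_{R\in G}\|f-f'\circ R\|_{L^2}.
$$

In (1.1), $d\in\{2,3\}$ and the image $X_\nu$ lives on $\mathbb R^p$, where $p=2$ with projection and $p=d$ without. It is periodized and observed on the torus $D=[-1,1]^p$. The pairs $(R_\nu,\zeta_\nu)$ are independent copies of $(R,\zeta)$, with $R$ uniform on $SO(d)$. The $\eta_\nu$ are independent Gaussian white noises, independent of these pairs, and $\sigma\ge1$ is known. The shift law is unknown, and we distinguish two regimes.

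- *Arbitrary shifts.* The conditional law of $\zeta$ given $R$ is unrestricted.
- *Confined shifts.* The envelope is supported in the ball of radius $1/2$, and $\zeta\in[-\frac12,\frac12]^p$ is independent of $R$. No wrap-around occurs, as in [2].

### 2.2. Identifiability via translation-invariant moments

Fix the coordinate plane $\mathbb R^2\subset\mathbb R^d$. For frequencies in this plane, define
$$
M_j(P)(\omega_1,\dots,\omega_j)=\int_G P(R\omega_1)\cdots P(R\omega_j)\,dR. \tag{2.1}
$$
A tuple is *closed* if $\sum_i\omega_i=0$, and $A_j(P)$ denotes the restriction of $M_j(P)$ to closed tuples.

Let $Y=X(\cdot-\zeta)$ be a noiseless observation. With or without projection, $Y^{\rm ft}(\omega)=e^{-i\omega\cdot\zeta}\varphi^{\rm ft}(\omega)P(R\omega)$. On closed tuples the shift cancels:
$$
\mathbb E\prod_iY^{\rm ft}(\omega_i)=\prod_i\varphi^{\rm ft}(\omega_i)\;\mathbb E\prod_iP(R\omega_i). \tag{2.2}
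$$
For $d=3$ and planar tuples, the last expectation is $A_j(P)$, because a reflection fixes the plane pointwise. For $d=2$, averaging it with its mirror image gives $A_j(P)$.

**Theorem 2.2 (Identification).** *Let either*

*(a) $d\ge2$ and $T=(A_2,\dots,A_{d+1})$, or*

*(b) $d=3$ and $T=(M_2,M_3)$.*

*There is $n_0=n_0(d)$ such that the following holds for $n\ge n_0$ and generic $P\in V_n$. Every $P'\in V_n$ with $T(P')=T(P)$ equals $P\circ R$ for some $R\in G$. Moreover, $P$ has trivial stabilizer, and the kernel of $dT_P$ is the tangent space to its orbit.*

The proof is in Appendix A. For volumes, the order in part (a) cannot be lowered.

**Theorem 2.3 (Failure of third order).** *Let $d=3$ and $n\ge3$. Through a generic $P\in V_n$ there passes a smooth curve, not tangent to the orbit of $P$, along which $A_1,A_2,A_3$ are constant.*

*Proof.* By orthogonal invariance, $A_3(P)$ is a polynomial in $|\omega_1|^2,|\omega_2|^2,|\omega_3|^2$. It is real and symmetric, of degree at most $3n/2$. Hence it lies in a space of dimension
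$$
s_n=\#\{(a,b,c)\in\mathbb Z_{\ge0}^3:\ a+2b+3c\le 3n/2\}.
$$
The unit cubes based at these lattice points lie in a simplex of volume $3(n+4)^3/32$, which therefore bounds $s_n$.

We claim that $s_n<\dim V_n-3=\binom{n+3}{3}-6$. For $n=3,\dots,8$, the left side equals $11,23,31,53,67,102$ and the right side equals $14,29,50,78,114,159$. For $n=9$, the volume bound gives $s_9<206<214$. The claim follows for larger $n$ because the right side divided by $(n+4)^3$ is increasing.

Near a generic $P$, the map $A_3$ has constant rank. Its level set is thus a manifold of dimension greater than $3=\dim G$. Finally, $A_3$ determines $A_1$ and $A_2$ when $P(0)\neq0$, by setting frequencies to zero. ∎

The level sets have dimension at least $(\frac7{16}-o(1))\dim V_n$, so a fixed fraction of the parameters is undetermined.

**Remark 2.4 (Multi-target detection).** Consider a noiseless micrograph containing well-separated copies of a compactly supported $X$ at a known density. Its expected autocorrelations at short lags are, up to that density, the inverse Fourier transforms of (2.2). For generic signals in our model with $n\ge n_0$, three autocorrelations therefore determine a rotated image. Four are necessary and sufficient for a volume.

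### 2.3. Deconvolution perspective

In [2], Kotlarski's identity [11] recovers a deterministic signal. For a random image, we use it to recover the shift law. The observation needed is that placing the center of mass at the origin makes $\nabla X^{\rm ft}(0)$ vanish in every orientation. This plays the role of the conditional mean restriction in [13].

**Theorem 2.5 (Kotlarski identity for random images).** *Let $X$ be a real random function on $\mathbb R^p$ with uniformly bounded support and $L^1$ norm. Suppose that $\int tX(t)\,dt=0$ almost surely and that $\mathbb P(\int X\ne0)>0$. Let $\zeta$ be bounded and independent of $X$, with law $\mu$. Put $Y=X(\cdot-\zeta)$ and $\Psi_j(\omega_1,\dots,\omega_j)=\mathbb E\prod_iY^{\rm ft}(\omega_i)$. Then, near the origin,*
$$
\mu^{\rm ft}(\omega)=\exp\left(\int_0^1\frac{\nabla_1\Psi_2(0,\alpha\omega)}{\Psi_2(0,\alpha\omega)}\cdot\omega\,d\alpha\right),
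\qquad
\mathbb E\prod_iX^{\rm ft}(\omega_i)=\frac{\Psi_j(\omega_1,\dots,\omega_j)}{\mu^{\rm ft}(\sum_i\omega_i)}. \tag{2.3}
$$
*In particular, $\Psi_2$ and $\Psi_j$ determine $\mu$ and the $j$th moment of $X$.*

*Proof.* Independence gives the second identity. Since $\nabla X^{\rm ft}(0)=0$,
$$
\nabla_1\Psi_2(0,\omega)=\nabla\mu^{\rm ft}(\omega)\,\mathbb E[X^{\rm ft}(0)X^{\rm ft}(\omega)].
$$
Also $\Psi_2(0,0)=\mathbb E(\int X)^2>0$. Near the origin, the quotient in the first identity is thus $\nabla\log\mu^{\rm ft}(\alpha\omega)$, and we integrate it. All the transforms are entire, so their values near the origin determine them. ∎

Each Taylor coefficient of the right sides of (2.3) is a polynomial in $1/\Psi_2(0,0)$ and finitely many Taylor coefficients of $\Psi_2$ and $\Psi_j$. Hence our estimator needs no lower bound on $|\mu^{\rm ft}|$ away from the origin.

### 2.4. Main algorithm

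The *Wick product* of linear measurements of $y$ is their product corrected for the known noise covariance. Given $(R,\zeta)$, its mean is the product of the noiseless measurements.

**Algorithm 1 (Rigid-motion MRA).**

1. **Estimate $T(P)$.**
   - For arbitrary shifts, or if $d=2$, use $T=(A_2,\dots,A_{d+1})$. Average Wick products of $y_\nu^{\rm ft}$ on closed planar tuples of frequencies in $\pi\mathbb Z^2$. Use (2.2) and polynomial interpolation on a fixed finite grid to obtain $\widehat T$.
   - For confined shifts with $d=3$, use $T=(M_2,M_3)$. Estimate Taylor coefficients of $\Psi_2,\Psi_3$ by averaging Wick products of the measurements $\int_Dt^\alpha y_\nu(t)\,dt$. Apply (2.3) and divide by $\prod_i\varphi^{\rm ft}(\omega_i)$, as power series through degree $3n$, to obtain $\widehat T$.
2. **Fit.** Choose $\widehat P\in V_n$ minimizing $|T(\widehat P)-\widehat T|$, for a fixed norm on the coefficients.
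3. **Output** $\widehat f$ with $\widehat f^{\,\rm ft}=\widehat P\varphi^{\rm ft}$.

The value $A_2(P)(\omega,-\omega)$ is the mean of $|P|^2$ on the sphere of radius $|\omega|$. Hence
$$
|T(P)|\ge c\|P\|^2, \tag{2.4}
$$
so $T$ is proper and the minimum is attained.

## 3. Theoretical guarantees

**Theorem 3.1 (Minimax rate).** *In the setting of Subsection 2.1, let $n$ be sufficiently large. Put $k=4$ for $d=3$ with arbitrary shifts, and $k=3$ otherwise. There is a proper algebraic subset of $V_n$ with the following property. For every closed ball $\mathcal B$ of positive radius disjoint from it, there are $c,C>0$ such that, for all $N\ge1$ and $\sigma\ge1$,*
$$
c\Big(1\wedge\frac{\sigma^{2k}}N\Big)\le\inf_{\widetilde f}\,\sup\,\mathbb E\big[1\wedge\operatorname{dist}(\widetilde f,f)^2\big]\le\sup\,\mathbb E\big[1\wedge\operatorname{dist}(\widehat f,f)^2\big]\le C\Big(1\wedge\frac{\sigma^{2k}}N\Big).
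$$
*The suprema are over $f\in\mathcal B$ and all shift laws in the given regime. The infimum is over all estimators, and $\widehat f$ is the output of Algorithm 1.*

Algorithm 1 searches all of $V_n$ and does not use $\mathcal B$.

### 3.1. Error bound for Algorithm 1

Include in the exceptional set those of Theorems 2.2 and 2.3, as applicable, and the set $\{P(0)=0\}$. We first claim that
$$
\operatorname{dist}(P',P)\le C|T(P')-T(P)|,\qquad P\in\mathcal B,\quad P'\in V_n. \tag{3.1}
$$
Otherwise, take a sequence of pairs along which the ratio of the two sides diverges. By (2.4), the sequence is bounded, so we may assume it converges. The two limits have the same invariants, and hence the same orbit by Theorem 2.2. But $T$ is an immersion on the orbit space near that orbit, so the ratio stays bounded. This proves (3.1).

Since $|T(\widehat P)-T(P)|\le2|\widehat T-T(P)|$, it remains to control $\widehat T$. Algorithm 1 uses finitely many averages of Wick products of degree at most $k$. Each is unbiased, with variance $O(\sigma^{2k}/N)$ uniformly in $P\in\mathcal B$ and the shift law.

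In the first branch, $\widehat T$ is a fixed linear function of these averages. In the second, it is uniformly Lipschitz within a fixed distance of their means, because the means are bounded and $\Psi_2(0,0)=P(0)^2$ is bounded below. By Chebyshev's inequality, the averages leave that neighborhood with probability $O(\sigma^{2k}/N)$. The upper bound follows. ∎

### 3.2. Matching lower bound

Let $P$ be the center of $\mathcal B$. We construct a shift law and a smooth curve $P_s$, with $P_0=P$ and not tangent to the orbit, along which the moments of $Y$ of order less than $k$ are constant.

If $k=4$, let $\zeta$ be uniform on $D$ and independent of $R$. Moments of the Fourier coefficients then vanish on tuples that are not closed. Closed tuples of length at most three are planar, so the curve of Theorem 2.3 works.

If $k=3$, let $\zeta=0$ and use Kam's ambiguity [10]. Let $P^{(2)}$ be the component of $P$ of spherical-harmonic degree two. Rotate it along a one-parameter subgroup that moves it, and leave $P-P^{(2)}$ fixed. Components of different degrees are uncorrelated under uniform rotations, so the first two moments do not change. Generically, $P^{(2)}\ne0$ and $P-P^{(2)}$ has trivial stabilizer (see Step 1 of Subsection A.4). We add the failure of these conditions to the exceptional set. The curve is then not tangent to the orbit.

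We finish with the moment expansion of [1, 6]. Let $\theta_s\in L^2(D)$ be the noiseless observation under $P_s$, minus the common mean. Using the same $(R,\zeta)$ for all small $s$, we have $\|\theta_s\|\le C$ and $\|\theta_s-\theta_0\|\le C|s|$. Thus
$$
\|\mathbb E\theta_s^{\otimes j}-\mathbb E\theta_0^{\otimes j}\|\le jC^j|s|,
$$
and the left side vanishes for $j<k$. The density of $\theta_s+\sigma\eta$ with respect to pure noise is
$$
L_s(y)=\mathbb E\exp\big(\sigma^{-2}\langle\theta_s,y\rangle-\tfrac12\sigma^{-2}\|\theta_s\|^2\big).
$$
By Jensen's inequality, $L_s\ge c>0$. The $\chi^2$ divergence between the laws of one observation under $P_s$ and $P_0$ is therefore at most
$$
C\,\mathbb E_{\rm noise}(L_s-L_0)^2=C\sum_{j\ge k}\frac{\|\mathbb E\theta_s^{\otimes j}-\mathbb E\theta_0^{\otimes j}\|^2}{j!\,\sigma^{2j}}\le C's^2\sigma^{-2k}.
$$
Take $s=c(1\wedge\sigma^k/\sqrt N)$ with $c$ small. The two laws of the sample are within total variation $1/2$, while $P_s\in\mathcal B$ and $\operatorname{dist}(P_s,P_0)\ge c's$. Le Cam's two-point bound completes the proof of Theorem 3.1. ∎

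## 4. Extension to nonnegative volumes

Without projection, fourth order also suffices on a class with no degree bound. The argument replaces the antipodal pair of [3] by an extremal triangle.

**Proposition 4.1.** *Let $f,g\in L^2(\mathbb R^3)$ be nonnegative and compactly supported. Suppose that exactly one triangle with vertices in $\operatorname{supp}f$ has maximal perimeter, and that its sides have distinct lengths. If*
$$
\int_{SO(3)}\prod_{i=1}^4f^{\rm ft}(R\omega_i)\,dR=\int_{SO(3)}\prod_{i=1}^4g^{\rm ft}(R\omega_i)\,dR
$$
*for all closed quadruples in $\mathbb R^3$, then $g$ is a rotated translate of $f$.*

*Proof.* The tuples $(\omega,-\omega,0,0)$ show that $f$ and $g$ have equal mass and equal $L^2$ norm. Normalize them to probability densities. The hypothesis says that four independent points drawn from $f$ or from $g$ have the same law modulo rigid motions.

Condition on the first three points having perimeter within $\varepsilon$ of the maximum. For small $\varepsilon$, they form a nondegenerate triangle with distinct sides, which carries a canonical oriented frame. Record the fourth point in that frame.

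Under $f$, the frame converges as $\varepsilon\to0$, so the recorded law converges to a rigid copy of $f$. Under $g$, the frames lie in a compact set, so along a subsequence the same law converges to a mixture of rigid copies of $g$. Since $\|f\|_2=\|g\|_2$, strict convexity of the $L^2$ ball forces almost every copy in the mixture to equal that copy of $f$. ∎

## 5. Conclusions

In the signal spaces studied here, unknown translations never raise the moment order for planar images. For volumes they raise it from three to four in the worst case. The independent, noncyclic shifts of [2] restore order three.

The results have several limits. We do not compute $n_0$ or track the dependence of the constants on $n$. The fit in Algorithm 1 is nonconvex, and we make no claim about running time. Theorem 2.3 relies on the isotropic degree bound and need not hold for other discretizations. Finally, for noncyclic shifts that depend on the orientation of a volume, our bounds place the order at three or four without deciding between them.

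## Appendix A. Supplementary materials for Section 2

We prove both parts of Theorem 2.2 together, by studying signals that nearly vanish on three frequency spheres. Their values on those spheres enter some invariants linearly, and this reduces the ambiguity each time the degree increases by six. The reduction resembles the contact arguments used for tensor identifiability [9].

Call a planar tuple *admissible* if it occurs in $T$. Closed pairs and closed triples are admissible in both cases. Since $-I\in G$, each coordinate of $T$ is a real polynomial on $V_n$. Formula (2.1) extends it to $V_n^{\mathbb C}$, the space of all complex polynomials of degree at most $n$ without linear term.

Let $\mathcal H_\ell$ be the complex spherical harmonics of degree $\ell$ on $S^{d-1}$, which carries its uniform probability measure. Write $h_\ell$ for the component of $h$ in $\mathcal H_\ell$. The Funk–Hecke formula gives, for unit vectors $u,v$,
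$$
\int_Gh(Ru)h'(Rv)\,dR=\sum_\ell g_\ell(u\cdot v)\int h_\ell h'_\ell. \tag{A.1}
$$
Here $g_\ell$ is the normalized Gegenbauer polynomial (Chebyshev for $d=2$). It has degree $\ell$ and rational coefficients.

### A.1. A degeneration

Fix a transcendental $\tau\in(0,1)$. Let $S_1,S_2,S_3$ be the spheres of radii $(\rho_1,\rho_2,\rho_3)=(1,\tau,1+\tau)$, which we call *shells*. Put
$$
Z(\omega)=\prod_{i=1}^3(|\omega|^2-\rho_i^2),\qquad m=n-6.
$$
The elements of $V_n$ vanishing on all shells form the subspace $ZV_m$. Choose a $G$-invariant complement $W$. An element $H\in W$ is determined by its restrictions $h_i(x)=H(\rho_ix)\in\mathcal H_{\le n}$, and we write $H=(h_1,h_2,h_3)$.

Let $W_i\subset W$ consist of the elements vanishing on the two shells other than $S_i$, and put $W_0=W_1\oplus W_2\oplus W_3$. Dividing by the two corresponding factors of $Z$ shows that restriction identifies $W_i^{\mathbb C}$ with $\mathcal H_{\le n-4}$. For $n\ge7$, the linear harmonics are supplied by $|\omega|^2\omega_j$.

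For $Q\in V_m$, $H\in W$ and an admissible tuple, define
$$
T^\varepsilon(Q,H)=\int_G\ \prod_{\omega_j\text{ on a shell}}H(R\omega_j)\prod_{\omega_j\text{ off the shells}}\Big(Q+\frac{\varepsilon H}{Z}\Big)(R\omega_j)\,dR .
$$
Each coordinate is polynomial in $(Q,H,\varepsilon)$, homogeneous in $(Q,H)$, and $G$-invariant. For $\varepsilon\ne0$, it is a nonzero constant multiple of the corresponding coordinate of $T(ZQ+\varepsilon H)$. The limit $T^0$ contains four kinds of information.

**(i)** Tuples off the shells are dense, so they give $T(Q)$.

**(ii)** Tuples of maximal length with exactly one frequency on a shell give, for each $i$,
$$
\mathcal L_{Q,i}h_i=\int_Gh_i(R\omega_1/\rho_i)\prod_{j\ge2}Q(R\omega_j)\,dR,\qquad |\omega_1|=\rho_i.
$$
With $\omega_1$ fixed, the tuples whose other lengths avoid any given finite set are dense. So we may regard $\mathcal L_{Q,i}h_i$ as a function on all admissible tuples of maximal length with $|\omega_1|=\rho_i$.

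**(iii)** Closed pairs and triples lying on the shells give quadratic and cubic forms in $H$ alone. We call them the *shell forms*.

**(iv)** Take $H=(h,1,0)\in W_0$ with $h\in\mathcal H_\ell$ and $\ell\le m$. A closed triple with lengths $1,\tau,t$, where $t\in(1-\tau,1+\tau)$ is not a shell radius, gives
$$
g_\ell\Big(\frac{\tau^2-1-t^2}{2t}\Big)\int h(x)Q(tx)\,dx .
$$
The prefactor has finitely many zeros in $t$. As $h$ and $t$ vary, these linear functionals therefore determine $Q$.

Call $Q\in V_m^{\mathbb C}$ *separating* if all three maps $\mathcal L_{Q,i}$ are injective on $\mathcal H_{\le m+6}$.

### A.2. Auxiliary lemmas

**Lemma A.1 (Separation).** *For large $m$, the nonseparating polynomials form an algebraic set of codimension at least two in $V_m^{\mathbb C}$.*

*Proof.* Fix $i$ and write $\rho=\rho_i$. It suffices to find a polynomial $Q_0$ of degree at most $n-10$ for which $\mathcal L_{Q_0,i}$ is injective. Indeed, by the density noted in (ii), nonzero radial polynomial factors do not affect injectivity. So every nonzero element of the plane
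$$
\{(a+b|\omega|^2)|\omega|^2Q_0:\ a,b\in\mathbb C\}\subset V_m^{\mathbb C}
$$
gives an injective map. The set where injectivity fails is an algebraic cone. A cone meeting a plane only at the origin has codimension at least two.

*Case (a).* The monomials $x^\alpha$ with $|\alpha|\le n$ and $\alpha_d\le1$ span $\mathcal H_{\le n}$. We factor them using the classical digit construction of thin additive bases. Put $q=\lfloor n/(16d)\rfloor$ and $b=\lceil n^{1/d}\rceil$. Write $\alpha=2q\gamma+\delta$ with $0\le\delta_j<2q$, and expand $\delta=\sum_{s=0}^{d-1}b^s\delta^{(s)}$ in base $b$. Then $\alpha$ is the sum of the $d$ multi-indices
$$
q\gamma+\delta^{(0)},\qquad q\gamma+b\delta^{(1)},\qquad b^s\delta^{(s)}\quad(2\le s<d).
$$
Each has degree at most $5n/8$. Since $\gamma$ takes boundedly many values, each takes $O(b^{d-1})=o(n)$ values. Hence there is a set $\mathcal E$ of $o(n)$ monomials, of degree at most $5n/8$, whose $d$-fold products include all the $x^\alpha$ above.

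Assign to the elements $a\in\mathcal E$ distinct radii $t_a\in(\rho/d,\rho/d+\kappa)$, with $\kappa$ small. Lagrange interpolation in $|\omega|^2$ gives a polynomial $Q_0$ with $Q_0(t_ax)=a(x)$ on $S^{d-1}$. Its degree is at most $5n/8+2|\mathcal E|\le n-10$.

For any $a_1,\dots,a_d\in\mathcal E$, there is a closed planar polygon whose first side is $-\rho u$, for a fixed unit vector $u$, and whose other sides have lengths $t_{a_1},\dots,t_{a_d}$. As $\kappa\to0$, the directions of those sides tend to $u$. The value of $\mathcal L_{Q_0,i}h$ on this polygon thus tends to
$$
\int h(-x)\,a_1(x)\cdots a_d(x)\,dx .
$$
These finitely many limiting functionals have no common kernel on $\mathcal H_{\le n}$. So $\mathcal L_{Q_0,i}$ is injective for small $\kappa$.

*Case (b).* Use the triples $(\rho v,tu,t'u)$. By (A.1), varying $u\cdot v$ recovers
$$
\int h_\ell(x)\,Q_0(tx)\,Q_0(t'x)\,dx
$$
for each $\ell\le n$ separately. It suffices to find, for each $\ell$, a polynomial $Q_0$ for which these values determine $h_\ell$. A generic $Q_0$ of degree at most $n-10$ then works for every $\ell$.

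The component $h_\ell$ is determined by its integrals against the monomials with $|\alpha|=\ell$ and $\alpha_3\le1$. Factor these as above, with two digits in base $b=\lceil\sqrt n\rceil$. Given $\gamma$ and $\alpha_3$, the sum $\delta_1+\delta_2$ is fixed. Each digit of $\delta_1$ therefore determines the corresponding digit of $\delta_2$, up to a carry. Only $O(\sqrt n)$ factors occur, and the same interpolation produces $Q_0$. ∎

**Lemma A.2 (Rigidity).** *Let $U:W\to W$ be real-linear and preserve the shell forms. Suppose that $UH$ vanishes on every shell on which $H$ vanishes. Then there is $R\in G$ with $UH=H\circ R$ for all $H\in W_0$.*

*Proof.* The map $U$ preserves each $W_i$. By the quadratic forms, it induces unitary maps $U_1,U_2,U_3$ of $\mathcal H=\mathcal H_{\le n-4}$. The closed triple $(\rho_1u,\rho_2u,-\rho_3u)$ gives
$$
\langle U_1h_1\cdot U_2h_2,\,U_3h_3\rangle=\langle h_1h_2,h_3\rangle. \tag{A.2}
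$$
This holds first when $h_i(-x)=\overline{h_i(x)}$, and then on all of $\mathcal H$ by linear or antilinear extension in each argument.

Let $K$ be the real reproducing kernel of $\mathcal H$. Sum the squared modulus of (A.2) over orthonormal bases in two of its arguments. This shows that each $U_i$ preserves
$$
\iint h(x)\overline{h(y)}K(x,y)^2=(\dim\mathcal H)\|h\|^2-\frac12\iint|h(x)-h(y)|^2K(x,y)^2 .
$$
The last integral vanishes only for constants, so $U_i1$ is a constant $c_i$. It is real because $U$ preserves $W$. Equilateral triangles give $c_i^3=1$, so $c_i=1$. Setting $h_1=1$ or $h_2=1$ in (A.2) now gives $U_1=U_2=U_3$.

Next take $H=(h,1,0)$ and a closed triple with lengths $1,1,\tau$. By (A.1), $U_1$ preserves $\sum_\ell g_\ell(1-\tau^2/2)\|h_\ell\|^2$. The coefficients are distinct because $\tau$ is transcendental. Hence $U_1$ preserves every $\mathcal H_\ell$.

It follows from (A.2) that $U_1(hh')=U_1h\cdot U_1h'$ whenever $\deg h+\deg h'\le n-4$. Write $U_1x_j=(Rx)_j$, where $R$ is unitary. Applying $U_1$ to $\sum_jx_j^2=1$ gives $R^{\mathsf T}R=I$, so $R$ is real orthogonal. By multiplicativity, $U_1h=h\circ R$ on $\mathcal H$. ∎

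### A.3. The kernel of the differential

Write $K_P=\ker dT_P$ and $K^0_{Q,H}=\ker dT^0_{(Q,H)}$, both over $\mathbb C$. Let $\mathfrak g$ be the complexified Lie algebra of $G$.

**Lemma A.3.** *If $Q$ is separating, then $\dim K^0_{Q,H}\le\dim K_Q$ for every $H\in W^{\mathbb C}$. If also $\dim K_Q>\dim G$, the inequality is strict for generic $H$.*

*Proof.* Let $(\dot Q,\dot H)\in K^0_{Q,H}$. By (i), $\dot Q\in K_Q$. By (ii),
$$
\mathcal L_{Q,i}\dot h_i=-(\partial_{\dot Q}\mathcal L_{Q,i})h_i,\qquad i=1,2,3. \tag{A.3}
$$
So $\dot Q$ determines $\dot H$, which proves the inequality.

The set of $H$ giving equality is algebraic. Suppose it is all of $W^{\mathbb C}$, and fix $\dot Q\in K_Q$. Then each $H$ has a unique $\dot H=EH$ with $(\dot Q,EH)\in K^0_{Q,H}$. By (A.3), $E$ is linear and preserves vanishing on each shell. By (iii), the derivative of every shell form at $H$ in the direction $EH$ is zero.

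These conditions on $E$ are linear and defined over $\mathbb R$, so its real and imaginary parts satisfy them too. The one-parameter groups that those parts generate satisfy the hypotheses of Lemma A.2. Hence $E$ acts on $W_0$ as some $\xi\in\mathfrak g$.

Since $(\xi Q,\xi H)\in K^0_{Q,H}$, we get $(\dot Q-\xi Q,0)\in K^0_{Q,H}$ for all $H\in W_0$. By (iv), $\dot Q=\xi Q$. Thus $K_Q=\mathfrak gQ$, whose dimension is at most $\dim G$. ∎

For integers $r\ge0$, define the algebraic cone
$$
\Sigma_n(r)=\{P\in V_n^{\mathbb C}:\ \dim K_P>\dim G+r\}.
$$

**Lemma A.4.** *For all sufficiently large $n$, $\operatorname{codim}\Sigma_n(0)\ge2$.*

*Proof.* For large $m$ and $c\in\{1,2\}$, we claim that
$$
\operatorname{codim}\Sigma_m(r+1)\ge c,\quad\operatorname{codim}\Sigma_m(r)\ge c-1\quad\Longrightarrow\quad\operatorname{codim}\Sigma_{m+6}(r)\ge c. \tag{A.4}
$$
Let $\Sigma^\varepsilon$ be the set of $(Q,H)$ at which $\ker dT^\varepsilon$ has dimension greater than $\dim G+r$. These cones are the fibers of an algebraic set over $\varepsilon\in\mathbb C$. For $\varepsilon\ne0$, they are linearly isomorphic to $\Sigma_{m+6}(r)$. Fiber dimension is upper semicontinuous in projective families, so it suffices to show that $\operatorname{codim}\Sigma^0\ge c$.

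The pairs with $Q$ nonseparating or $Q\in\Sigma_m(r+1)$ have codimension at least $c$. For any other pair in $\Sigma^0$, Lemma A.3 forces $Q\in\Sigma_m(r)$ and confines $H$ to a proper algebraic subset depending on $Q$. These pairs have codimension at least $(c-1)+1$. This proves (A.4).

Start from a large $m$, and from $r$ so large that $\Sigma_m(r+1)$ is empty. Applying (A.4) with $c=1$ lowers $r$ by one each time the degree increases by six. Eventually $\operatorname{codim}\Sigma_n(0)\ge1$, and (A.4) with $r=0$ shows that this persists. From then on, the second hypothesis of (A.4) holds for $c=2$ and every $r$. Repeating the descent with $c=2$ proves the lemma in each residue class modulo six. ∎

### A.4. Proof of Theorem 2.2

We now work over $\mathbb R$, with all degrees sufficiently large. Call $P$ *identifiable* if $T^{-1}(T(P))$ is a single orbit.

**Step 1: a connected set on which $T$ is an immersion modulo $G$.** The component of $P$ of spherical-harmonic degree one has the form $i\sum_j|\omega|^{2j}\,b_j\cdot\omega$, with $\lfloor(n-1)/2\rfloor$ vectors $b_j\in\mathbb R^d$. Let $B_1$ be the set where these vectors fail to span $\mathbb R^d$. It has codimension at least $\dim G+2$ for large $n$. Outside $B_1$, this component has trivial stabilizer, and hence so does $P$.

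Let $B$ be the union of $B_1$, the real points of $\Sigma_n(0)$, and the nonseparating elements of $V_n$. It is a $G$-invariant algebraic set. By Lemmas A.1 and A.4, it has codimension at least two. Outside $B$, the kernel of $dT$ is the tangent space to the orbit.

Orbits outside $B_1$ have dimension $\dim G$, and $T$ is constant on them. Therefore
$$
\dim T(B)\le\dim V_n-\dim G-2 .
$$
The set $T(B)$ is closed by (2.4), and the fibers of $T$ outside $B$ have dimension $\dim G$. So $T^{-1}(T(B))$ is closed and semialgebraic, of codimension at least two. Its complement $V_n^\circ$ is open, dense and connected.

The quotient $\mathcal X=V_n^\circ/G$ is a connected real-analytic manifold, on which $T$ is an analytic immersion. By properness, the fiber through any point of $V_n^\circ$ consists of finitely many orbits, all in $V_n^\circ$.

**Step 2: an open set of identifiable signals.** Choose $Q\in V_m^\circ$. Let $Q_1=Q,Q_2,\dots,Q_s$ represent the orbits in its fiber. All are separating.

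Fix $j\ge2$, and consider the set of $H\in W$ for which $T^0(Q_j,H')=T^0(Q,H)$ has a solution $H'\in W$. By (ii), a solution satisfies $\mathcal L_{Q_j,i}h_i'=\mathcal L_{Q,i}h_i$ for each $i$. These equations restrict $H$ to a subspace, on which they determine $H'=UH$ linearly. The set is therefore algebraic.

If it were all of $W$, then by (iii) $U$ would satisfy the hypotheses of Lemma A.2. After applying an element of $G$ to $(Q_j,H')$, we could assume $H'=H$ on $W_0$. Then (iv) would put $Q_j$ in the orbit of $Q$, a contradiction.

Choose $H$ outside these finitely many proper subsets. By (i) and (ii), the fiber of $T^0$ through $(Q,H)$ is a single orbit. By Lemma A.3, the kernel of $dT^0$ there is the tangent space to that orbit. So finitely many coordinates of $T^0$ form an immersion on a slice transverse to the orbit. They depend polynomially on $\varepsilon$. Hence $T^\varepsilon$ is injective on a fixed neighborhood of $(Q,H)$ in the slice, for all small $\varepsilon$.

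We claim that $ZQ'+\varepsilon H'$ is identifiable whenever $(Q',H',\varepsilon)$ is close to $(Q,H,0)$ and $\varepsilon\ne0$. Otherwise, take a sequence of counterexamples converging to $(Q,H,0)$, with
$$
T^\varepsilon(Q'',H'')=T^\varepsilon(Q',H')
$$
and the two pairs in different orbits. The quadratic shell forms bound $H''$, and (2.4) then bounds $Q''$. A subsequence of $(Q'',H'')$ converges to a point of the fiber of $T^0$, hence to the orbit of $(Q,H)$. Both pairs can then be moved by $G$ into the neighborhood in the slice, which contradicts injectivity.

Fixing a small $\varepsilon\ne0$ gives a nonempty open set of identifiable elements of $V_n$.

**Step 3: analytic continuation.** Let $\Delta\subset\mathcal X$ be the set of nonidentifiable orbits. Take $x\in\mathcal X$, with fiber $\{x_1=x,x_2,\dots,x_s\}$. Choose disjoint neighborhoods $\mathcal N_j$ of the $x_j$ on which $T$ is an embedding. By properness, the fiber of every point near $x$ lies in their union.

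Near $T(x)$, each $T(\mathcal N_j)$ is the zero set of a real-analytic function $\psi_j$. Near $x$, the set $\Delta$ is therefore the zero set of $\prod_{j\ge2}\psi_j\circ T$. Since $\mathcal X$ is connected, the identity theorem shows that $\Delta$ is either all of $\mathcal X$ or nowhere dense. Step 2 excludes the first possibility.

The nonidentifiable elements of $V_n$ thus form a nowhere dense semialgebraic set, which lies in a proper algebraic subset. Adding $B$ to this subset gives all the conclusions of Theorem 2.2. ∎
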